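# The Fraction of Support Vectors—A Short Proof of Steinwart's Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Steinwart showed that, for analytic kernels and slowly vanishing regularization, the fraction of support vectors of the L1-SVM converges to the minimal hinge risk. For the Gaussian kernel this is twice the Bayes risk. We give a short proof based on the optimality conditions and a finite cover. It needs no infinite-sample SVM and no stability or consistency theorem. It also removes the noise assumption and makes the admissible speed of regularization independent of the distribution. The same argument gives the limit 1 for the LS-SVM. For the L2-SVM we show by a counterexample that the corresponding statement fails.

## 1 Introduction

Let $T=((x_1,y_1),\dots,(x_n,y_n))$ be a sample in $X\times Y$, where $Y:=\{-1,1\}$, and let $H$ be the reproducing kernel Hilbert space of a kernel $k$ on $X$. A support vector machine (SVM) with loss $L$ and parameter $\lambda>0$ returns a minimizer $(f_{T,\lambda},b_{T,\lambda})\in H\times\mathbb R$ of

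$$\lambda\|f\|_H^2+\frac1n\sum_{i=1}^n L\big(y_i(f(x_i)+b)\big). \tag{1}$$

We consider the losses $(1-t)_+$, $(1-t)_+^2$ and $(1-t)^2$, where $t_+:=\max\{0,t\}$. They define the L1-SVM, the L2-SVM and the LS-SVM. A solution $\alpha$ of the dual problem gives the expansion

$$f_{T,\lambda}=\frac1{2\lambda}\sum_{i=1}^n y_i\alpha_i\,k(x_i,\cdot). \tag{2}$$

The number of non-zero $\alpha_i$ is the number of support vectors, written $\#SV(f_{T,\lambda})$. It determines the cost of evaluating the classifier.

The main theorem of Steinwart's paper [1] identifies the limit of $\#SV(f_{T,\lambda_n})/n$ for the L1-SVM. Our purpose is to prove this theorem more simply. Section 2 fixes notation and reviews earlier work, Section 3 states the results, and Section 4 contains the proofs.

## 2 Notation and known results

Throughout, $X$ is a compact metric space, $k$ is continuous, and $\kappa:=\max_x\sqrt{k(x,x)}$, so that $\|f\|_\infty\le\kappa\|f\|_H$. The sample is i.i.d. from a distribution $P$ with marginal $P_X$ and $\eta(x):=P(1|x)$. We identify $T$ with its empirical measure and write $T_X$ for its marginal. Where solutions are not unique, any measurable choice is allowed.

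The Bayes risk is $\mathcal R_P:=\mathbb E\min\{\eta,1-\eta\}$, and the probability of noise is $\mathcal S_P:=P_X(0<\eta<1)$. For a distribution $Q$ on $X\times Y$ put

$$\mathcal R_{L,Q}(g):=\mathbb E_Q L(yg(x)),\qquad \mathcal R_{L,Q,H}:=\inf_{f\in H,\,b\in\mathbb R}\mathcal R_{L,Q}(f+b).$$

As in [1], the pair $(H,P)$ is *non-trivial* if $\mathcal R_{L,P,H}<\inf_{b\in\mathbb R}\mathcal R_{L,P}(b)$. Both labels then have positive probability, since otherwise one of the constants $\pm1$ would have risk zero. By the *analytic setting* we mean that $X$ is a closed ball inside the open unit ball $B\subset\mathbb R^d$ and that $k$ is a kernel on $B$ which is real analytic on $B\times B$. Lebesgue measure is denoted by $\operatorname{vol}$.

We use two standard facts, on which [1] also relies.

**Optimality conditions** (see [2]). For the L1-SVM, any primal solution $g=f_{T,\lambda}+b_{T,\lambda}$ and any dual solution $\alpha\in[0,1/n]^n$ satisfy (2) and

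$$\sum_i y_i\alpha_i=0,\qquad \alpha_i=\tfrac1n\ \text{ if } y_ig(x_i)<1,\qquad \alpha_i=0\ \text{ if } y_ig(x_i)>1. \tag{3}$$

For the two differentiable losses, $\alpha_i=-L'(y_ig(x_i))/n$. If $k$ is *universal*, meaning that $H$ is dense in $C(X)$, then the $k(x_i,\cdot)$ at distinct points are linearly independent, so the expansion (2) is unique. Gaussian kernels $\exp(-\sigma^2\|x-x'\|^2)$ are universal [3, Sect. 4.6].

**Level sets.** In the analytic setting,

$$\operatorname{vol}\{x\in X:|h(x)|=1\}=0\quad\text{for every non-constant } h\in H+\mathbb R. \tag{4}$$

Indeed, every $f\in H$ is smooth, with $|\partial^\beta f(x)|\le\|f\|_H(\partial^{\beta,\beta}k(x,x))^{1/2}$ [3, Cor. 4.36]. A smooth function $u$ is analytic if and only if it locally satisfies bounds $|\partial^\beta u|\le C^{|\beta|+1}\beta!$ [4, Sect. 2.2], so $f$ inherits analyticity from $k$. Finally, an analytic function on $B$ that is not identically zero has a Lebesgue null zero set [5].

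Let us turn to earlier work. Asymptotic lower bounds on the number of support vectors were obtained in [6]. The main theorem of [1], Theorem 3.5 there, concerns the L1-SVM in the analytic setting. It assumes that $P_X$ has a Lebesgue density, that $(H,P)$ is non-trivial, and that

$$P_X\big(\eta\notin\{0,\tfrac12,1\}\big)>0. \tag{5}$$

It concludes that $\#SV(f_{T,\lambda_n})/n\to\mathcal R_{L,P,H}$ in probability if $\lambda_n\to0$ sufficiently slowly. We take this phrase in its usual sense: there is a null sequence $(\mu_n)$ such that the conclusion holds whenever $\lambda_n\to0$ and $\lambda_n\ge\mu_n$ for large $n$.

The proof in [1] compares the SVM with its infinite-sample version, in which $P$ replaces $T$. It imports from [6] that the two are uniformly close, offsets included, and this is where (5) enters. It imports the convergence of the risks from [7]. It also needs a continuity argument in $\lambda$ for the infinite-sample solutions. Bartlett and Tewari [8] extended this approach to a larger family of losses, and [9] gives related bounds for regression.

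We keep two ideas from [1]: the duality identity in Lemma 4.1 and the use of (4). Controlling the points on the margin by uniform convergence over a class of analytic functions is an idea of Schölkopf, Smola, Williamson and Bartlett [10], who used it for $\nu$-SVMs. Finite covers whose radii depend on the centre go back at least to Wald [11]. What we add is that the centre of a covering ball can take over the entire role of the infinite-sample solution. One chain of inequalities then shows both that the risks converge and that this centre is non-constant.

## 3 New bounds

We start with a lower bound that holds for all continuous kernels. It contains [1, Thm. 3.1], which assumes $\lambda_n\to0$, $n\lambda_n^2/\log n\to\infty$ and an atomless $P_X$.

**Theorem 3.1** *For every $P$, every $\varepsilon>0$ and every sequence with $n\lambda_n\to\infty$, the L1-SVM satisfies*

$$P^n\big(\#SV(f_{T,\lambda_n})\ge(\mathcal R_{L,P,H}-\varepsilon)\,n\big)\to1 .$$

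The next result is the main theorem. Its proof does not use Theorem 3.1.

**Theorem 3.2** *In the analytic setting there is a positive null sequence $(\mu_n)$, depending only on $k$ and $X$, with the following property. Suppose that $P_X$ has a Lebesgue density, that $(H,P)$ is non-trivial, and that $\lambda_n\to0$ with $\lambda_n\ge\mu_n$ for large $n$. Then the L1-SVM satisfies*

$$\frac{\#SV(f_{T,\lambda_n})}{n}\to\mathcal R_{L,P,H}\quad\text{in probability.}$$

**Remark 3.3** This strengthens [1, Thm. 3.5] in two ways: condition (5) is dropped, and one sequence $(\mu_n)$ serves all distributions. As in [1], the speed is not given in closed form.

**Example 3.4** Let $k$ be Gaussian. The conditional hinge risk $\eta(1-t)_++(1-\eta)(1+t)_+$ has minimum $2\min\{\eta,1-\eta\}$, attained at $t=1$ or $t=-1$. Since $H$ is dense in $L_1(P_X)$, we get $\mathcal R_{L,P,H}=2\mathcal R_P$. The best constant has risk $2\min\{\mathbb E\eta,1-\mathbb E\eta\}$. Hence $(H,P)$ is non-trivial exactly when both $\{\eta>1/2\}$ and $\{\eta<1/2\}$ have positive probability, and the limit in Theorem 3.2 is $2\mathcal R_P$. This includes the limit $0$ for noise-free problems, which [1] obtains only for the SVM without offset.

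For the L2-SVM, [1, Thm. 3.9] asserts the limit $\mathcal S_P$ for sufficiently slow $(\lambda_n)$. Its hypotheses are an analytic universal kernel, a density, non-triviality and $\mathcal R_P>0$. These hypotheses do not suffice.

**Theorem 3.5** *Consider the L2-SVM with a Gaussian kernel on $X=[-\frac12,\frac12]$. There is a distribution $P$ with uniform marginal, $\mathcal R_P=\frac14$, $\mathcal S_P=\frac12$ and $(H,P)$ non-trivial such that the following holds. For every null sequence $(\mu_n)$ there is a positive null sequence $(\lambda_n)$, with $\lambda_n\ge\mu_n$ for large $n$, for which*

$$\frac{\#SV(f_{T,\lambda_n})}{n}\to1\quad\text{in probability.}$$

**Remark 3.6** The argument in [1] needs a single $\delta>0$ for which the infinite-sample solution $g$ satisfies both $yg(x)\ge1-\delta$ and $|yg(x)-1|>\delta$ on most of the noise-free region. The first condition holds if $\delta$ is large enough and the second if it is small enough, but these ranges need not overlap. The lower bound $\mathcal S_P$ of [6] is not affected. Nor do we exclude the limit $\mathcal S_P$ for regular $\eta$ or along specially chosen sequences.

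The statement for the LS-SVM, [1, Thm. 3.11], does hold, again with a speed independent of $P$.

**Theorem 3.7** *Theorem 3.2 holds for the LS-SVM, with non-triviality referring to the least squares loss and with the limit replaced by $1$.*

## 4 Proofs

The main theorem needs only (3), (4) and the following two elementary lemmas.

**Lemma 4.1** *For the L1-SVM with solution $g=f+b$,*

$$0\le\frac{\#SV(f)}n-\mathcal R_{L,T}(g)-2\lambda\|f\|_H^2\le T_X(|g|=1).$$

***Proof:*** By (3) and (2),

$$\mathcal R_{L,T}(g)=\sum_i\alpha_i\big(1-y_ig(x_i)\big)=\sum_i\alpha_i-2\lambda\|f\|_H^2 .$$

The middle expression of the lemma therefore equals $\sum_{i:\alpha_i\neq0}(\frac1n-\alpha_i)$. Each term lies in $[0,\frac1n]$, and by (3) it vanishes unless $y_ig(x_i)=1$. ∎

**Lemma 4.2** *For $r>0$ the set $K_r:=\{f+b:\|f\|_H\le r,\ |b|\le1+\kappa r\}$ is compact in $C(X)$. If $L$ is one of the three losses, $\lambda\ge r^{-2}$, and $Q$ gives both labels positive probability, then every minimizer of $\lambda\|f\|_H^2+\mathcal R_{L,Q}(f+b)$ satisfies the two bounds defining $K_r$.*

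***Proof:*** Every sequence $f_j+b_j$ in $K_r$ has a subsequence with $b_j\to b$ and $f_j\to f$ weakly in $H$, and then $f+b\in K_r$. Weak convergence implies pointwise convergence. The convergence is uniform, because $|f_j(x)-f_j(x')|\le r\|k(x,\cdot)-k(x',\cdot)\|_H$ makes the $f_j$ equicontinuous.

Comparing a minimizer with $(0,0)$ gives $\lambda\|f\|_H^2\le1$, so $\|f\|_H\le r$. If $b>1+\kappa r$, lowering $b$ to $1+\kappa r$ keeps $f+b\ge1$. This strictly reduces the loss for $y=-1$ and does not increase it for $y=1$, a contradiction. The case $b<-1-\kappa r$ is symmetric. ∎

***Proof of Theorem 3.1:*** We use weak duality. We may assume $R:=\mathcal R_{L,P,H}>0$. Then both labels have positive probability, and no $g\in H+\mathbb R$ satisfies $yg(x)=1$ almost surely. Hence

$$\ell(t-yg):=tR\qquad(t\in\mathbb R,\ g\in H+\mathbb R)$$

is a well-defined linear functional on a subspace of $L_1(P)$. It satisfies $\ell(u)\le\mathbb E_Pu_+$. This is clear for $t\le0$, and for $t>0$ it says $R\le\mathcal R_{L,P}(g/t)$.

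By the Hahn–Banach theorem, $\ell$ extends to $L_1(P)$ with the same bound. So $\ell(u)=\mathbb E_P[au]$ for a measurable $a:X\times Y\to[0,1]$, and

$$\mathbb E_Pa=R,\qquad\mathbb E_P[ay\,k(x,\cdot)]=0,\qquad\mathbb E_P[ay]=0 .$$

Since $L(t)\ge a(1-t)$, Lemma 4.1 gives, for the solution $f+b$,

$$\frac{\#SV(f)}n\ge\mathcal R_{L,T}(f+b)\ge\mathbb E_Ta-\|f\|_H\big\|\mathbb E_T[ay\,k(x,\cdot)]\big\|_H-|b|\,\big|\mathbb E_T[ay]\big| .$$

The last two empirical means are centred, with second moments at most $\kappa^2/n$ and $1/n$. With probability tending to one both labels occur in $T$, and then Lemma 4.2 gives $\|f\|_H\le\lambda_n^{-1/2}$ and $|b|\le1+\kappa\lambda_n^{-1/2}$. As $n\lambda_n\to\infty$, the right-hand side tends to $R$ in probability. ∎

***Proof of Theorem 3.2:*** *The cover.* Fix $m\in\mathbb N$. For each $h\in K_m$ choose $\delta_h>0$ so small that

1. $|L(yg(x))-L(yh(x))|\le1/m$ for all $(x,y)$ whenever $\|g-h\|_\infty<\delta_h$;
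2. the set $A_h:=\{x\in X:\big||h(x)|-1\big|\le\delta_h\}$ has volume at most $1/m$, unless $h$ is constant.

Property 1 can be arranged because $L$ is continuous. Property 2 can be arranged because $A_h$ decreases to the null set in (4) as $\delta_h\downarrow0$. By compactness, finitely many of the balls $\{g:\|g-h\|_\infty<\delta_h\}$ cover $K_m$. Let $F_m$ be the set of their centres, and put

$$D_m:=\sum_{h\in F_m}\Big(\big|\mathcal R_{L,T}(h)-\mathcal R_{L,P}(h)\big|+\big|T_X(A_h)-P_X(A_h)\big|\Big).$$

For a bounded function $u$, the variance bound gives $\mathbb E|\mathbb E_Tu-\mathbb E_Pu|\le\|u\|_\infty/\sqrt n$. Hence $\mathbb ED_m\le c_m/\sqrt n$, with $c_m$ independent of $n$ and $P$. Choose integers $m_n\to\infty$ so slowly that $c_{m_n}/\sqrt n\to0$, and set $\mu_n:=m_n^{-2}$. Then, for every $P$,

$$\varepsilon_n:=1/m_n+D_{m_n}\to0\quad\text{in probability.}$$

*The limit.* Let $P$ and $(\lambda_n)$ be as in the theorem, let $g=f+b$ be the solution for $T$ and $\lambda_n$, and use the cover with $m=m_n$. With probability tending to one both labels occur in $T$. On this event, for large $n$, Lemma 4.2 gives $g\in K_{m_n}$, so there is an $h\in F_{m_n}$ with $\|g-h\|_\infty<\delta_h$. For any fixed $(f_0,b_0)\in H\times\mathbb R$, property 1 and the optimality of $g$ give

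$$
\begin{aligned}
\mathcal R_{L,P,H}\le\mathcal R_{L,P}(h)&\le\mathcal R_{L,T}(g)+\varepsilon_n\\
&\le\lambda_n\|f\|_H^2+\mathcal R_{L,T}(g)+\varepsilon_n\\
&\le\lambda_n\|f_0\|_H^2+\mathcal R_{L,T}(f_0+b_0)+\varepsilon_n .
\end{aligned}
$$

By the law of large numbers the last line tends in probability to $\mathcal R_{L,P}(f_0+b_0)$, which can be chosen arbitrarily close to $\mathcal R_{L,P,H}$. Therefore, in probability,

$$\mathcal R_{L,P}(h)\to\mathcal R_{L,P,H},\qquad\mathcal R_{L,T}(g)\to\mathcal R_{L,P,H},\qquad\lambda_n\|f\|_H^2\to0. \tag{6}$$

By the first limit and non-triviality, $h$ is non-constant with probability tending to one. In that case the inclusion $\{|g|=1\}\subset A_h$ and property 2 give

$$T_X(|g|=1)\le P_X(A_h)+\varepsilon_n\le\sup\{P_X(A):\operatorname{vol}A\le1/m_n\}+\varepsilon_n. \tag{7}$$

The supremum tends to $0$ because $P_X$ has a density. Inserting (6) and (7) into Lemma 4.1 proves the theorem. ∎

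***Proof of Theorem 3.5:*** We use a Baire category argument. For a distribution $Q$ giving both labels positive probability, let $s_\lambda(Q)$ be the infimum of $Q(yg(x)<1)$ over all minimizers $g=f+b$ of $\lambda\|f\|_H^2+\mathcal R_{L,Q}(f+b)$. Minimizers exist: by the proof of Lemma 4.2 a minimizing sequence can be taken in $K_{\lambda^{-1/2}}$, and the norm is weakly lower semicontinuous. Since $\alpha_i=\frac2n(1-y_ig(x_i))_+$,

$$\#SV(f_{T,\lambda})/n\ge s_\lambda(T) \tag{8}$$

whenever both labels occur in $T$.

*Semicontinuity.* We claim that

$$Q_j\to Q\text{ weakly}\quad\Longrightarrow\quad\liminf_j s_\lambda(Q_j)\ge s_\lambda(Q). \tag{9}$$

Let $g_j=f_j+b_j$ be any minimizers for $Q_j$. By Lemma 4.2 and its proof, every subsequence has a further subsequence along which $b_j\to b$ and $f_j\to f$ both weakly and uniformly. Put $g:=f+b$. Along this subsequence $\mathcal R_{L,Q_j}(g_j)\to\mathcal R_{L,Q}(g)$ and $\|f\|_H\le\liminf\|f_j\|_H$. Passing to the limit in the comparison of $g_j$ with any fixed competitor shows that $g$ is a minimizer for $Q$.

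For $\delta>0$ the open set $\{yg<1-\delta\}$ is eventually contained in $\{yg_j<1\}$. The portmanteau theorem thus gives $\liminf Q_j(yg_j<1)\ge Q(yg<1-\delta)$ along the subsequence. Letting $\delta\downarrow0$ proves (9).

*Uniformly noisy distributions.* Let $P_\eta$ have uniform marginal and conditional probability $\eta$. The conditional risk $\eta L(t)+(1-\eta)L(-t)$ has minimum $4\eta(1-\eta)$, attained at $t=2\eta-1$. For $|t|\ge1$ it exceeds this minimum by at least $4\min\{\eta,1-\eta\}^2$. Since $H$ is dense in $L_2(X)$,

$$\mathcal R_{L,P_\eta,H}=\int_X4\eta(1-\eta)\,dx. \tag{10}$$

Suppose that $\theta\le\eta\le1-\theta$ for some $\theta>0$. Then every minimizer $g$ for $P_\eta$ and $\lambda$ satisfies

$$4\theta^2\operatorname{vol}\{|g|\ge1\}\le\inf_{f,b}\big(\lambda\|f\|_H^2+\mathcal R_{L,P_\eta}(f+b)\big)-\mathcal R_{L,P_\eta,H}.$$

The right-hand side tends to $0$ with $\lambda$. Hence $s_\lambda(P_\eta)\to1$ as $\lambda\to0$ for such $\eta$.

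*Choice of $P$.* Let $E$ be the set of $\eta\in L_2(X)$ with $0\le\eta\le1$ and $\eta=\frac12$ on $[-\frac12,0]$. In the weak topology $E$ is compact and metrizable, and $\eta\mapsto P_\eta$ is continuous for weak convergence of measures. For $j\ge1$ define

$$
\begin{aligned}
U_j&:=\{\eta\in E: s_\lambda(P_\eta)>1-1/j\text{ for some }\lambda\in(0,1/j)\},\\
V_j&:=\Big\{\eta\in E:\int_0^{1/2}\eta(1-\eta)\,dx<1/j\Big\}.
\end{aligned}
$$

The set $U_j$ is open by (9). It is dense because, by the previous step, it contains $(1-t)\eta+t/2$ for all $\eta\in E$ and $t\in(0,1)$.

The set $V_j$ is open because the $L_2$-norm is weakly lower semicontinuous. To see that it is dense, divide $[0,\frac12]$ into $N$ equal intervals. On each such interval $I$, replace $\eta$ by the indicator of a subinterval of length $\int_I\eta\,dx$. The resulting functions lie in $V_j$ and converge weakly to $\eta$ as $N\to\infty$.

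By Baire's theorem some $\eta$ lies in every $U_j$ and every $V_j$. Put $P:=P_\eta$. Then $\eta\in\{0,1\}$ almost everywhere on $[0,\frac12]$, so $\mathcal R_P=\frac14$ and $\mathcal S_P=\frac12$. By (10), $\mathcal R_{L,P,H}=\frac12$. With $p:=\int\eta\,dx\in[\frac14,\frac34]$, the best constant has risk $4p(1-p)\ge\frac34$. Thus $(H,P)$ is non-trivial.

*Choice of $(\lambda_n)$.* Pick $\tau_j\in(0,1/j)$ with $s_{\tau_j}(P)>1-1/j$. The empirical measures converge weakly to $P$ almost surely. By (8) and (9) there are therefore $n_1<n_2<\cdots$ such that, for all $n\ge n_j$,

$$\mu_n\le\tau_j\qquad\text{and}\qquad P^n\big(\#SV(f_{T,\tau_j})/n>1-1/j\big)\ge1-1/j .$$

The sequence defined by $\lambda_n:=\tau_j$ for $n_j\le n<n_{j+1}$, and $\lambda_n:=1$ for $n<n_1$, has the required properties. ∎

***Proof of Theorem 3.7:*** In the derivation of (6) and (7), the loss entered only through its continuity, Lemma 4.2 and non-triviality. So (7) also holds for the LS-SVM, and $T_X(|g|=1)\to0$ in probability. Here $\alpha_i=\frac2n(1-y_ig(x_i))$, and hence

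$$1-T_X(|g|=1)\le\frac{\#SV(f_{T,\lambda_n})}n\le1 .$$

The assertion follows. ∎
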